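# One Bit of Privileged Information: Quasi-Polynomial Lower and Upper Bounds for Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeing the underlying state during training makes partially observable reinforcement learning (RL) provably easier, but the known guarantees use the whole state. We ask how far this privileged information can be compressed. Our learner sees only a $b$-bit label of each state, under a labeling drawn once and independently of the environment. Let $N$ denote the problem size. We first show that every labeling scheme needs $N^{\Omega(\log N/b)}$ episodes, even under the *deterministic filter condition*, where Cai, Liu, Oikonomou and Zhang obtained polynomial complexity from full states. We then match this bound under that condition, in both episodes and time. Finally, we show that **one random bit per step makes every tabular POMDP learnable from $N^{O(\log^3N)}$ episodes**, with no assumption on transitions or emissions. The proof rests on a property of arbitrary Markov chains: if two initial distributions give nearly the same law to polylogarithmically many random labels, then they give nearly the same law to the final state. The guarantee extends to equilibria of partially observable stochastic games.

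## 1 Introduction

Agents in robotics, driving and medicine act on incomplete measurements of their environment. In the standard model for this, the partially observable Markov decision process (POMDP), learning can require exponentially many episodes [13].

Training with *privileged information* removes this barrier. If the states are revealed during training, polynomially many episodes suffice for every tabular POMDP [14]. Cai, Liu, Oikonomou and Zhang [6] further showed that expert distillation runs in polynomial time under their deterministic filter condition.

Both results use the exact state, and Cai et al. close by asking what happens when the privileged information is itself partial. The worst-case answer is negative: hiding part of the state can restore an exponential lower bound [19]. That construction, however, places the difficult part of the environment exactly where the sensor is blind. We study sensors that are fixed independently of the environment, such as a hash of the simulator's state and step number.

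**Contributions.** We first prove that no such sensor with $o(\log N)$ bits preserves the polynomial guarantee of [6], even for deterministic transitions (Theorem 3.1). We then give a matching algorithm under the deterministic filter condition (Theorem 4.1), which determines the complexity for that class up to a constant in the exponent. Our main result removes the condition: with one random bit per step, every POMDP is learnable from quasi-polynomially many episodes (Theorem 5.1). This last guarantee is statistical only. Its exponent is optimal up to a constant for a constant number of states, and within a factor $O(\log^2N)$ in general.

| | Full state | $b$-bit labels: upper bound | $b$-bit labels: lower bound |
|---|---|---|---|
| Deterministic filter | Polynomial episodes and time [6] | $N^{O(1+\log N/b)}$ episodes and time | $N^{\Omega(\log N/b)}$ episodes |
| Every POMDP | Polynomial episodes [14] | $N^{O(\log^3N)}$ episodes, already for $b=1$ | $N^{\Omega(\log N/b)}$ episodes |

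*Table 1: Guarantees with full and compressed privileged information. The last two columns are proved here.*

### 1.1 Related Work

**RL with partial privileged information.** Shi, Liang and Shroff [19] let the learner query some coordinates of the state. They prove an $\Omega(A^{H-1}/\epsilon^2)$ lower bound, and recover tractability by assuming revealing side observations or independent coordinates. Ebi et al. [9] study asymmetric actor-critic with general privileged signals. Song et al. [20] relax decodability while keeping full state access. We know of no earlier subexponential guarantee for arbitrary POMDPs from a constant-size label.

**Random labels and generic emissions.** The closest earlier idea is due to Angluin et al. [1]. They learn a deterministic automaton with randomly labeled states by comparing the labels along short continuations. Theorem 4.1 combines this idea with state merging [16] in a stochastic, controlled setting. For hidden Markov models, logarithmic windows identify generic parameters [10]. Quantitative results for random or perturbed emissions assume that the transitions are sparse and well conditioned [3, 18]. Theorem 5.2 allows arbitrary transitions, and controls predictions rather than parameters.

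**Provable partially observable RL.** Our learning algorithm borrows the exploration scheme and pigeonhole principle used for revealing POMDPs and predictive state representations [7, 15], and the link functions of Uehara et al. [22]. Those works *assume* that a short window of observations is informative. We *derive* a weaker property of this kind from the labels. It has an additive error and controls only unlabeled futures, so we give a direct proof of learnability. Dissociated sets are a standard tool of additive combinatorics [21], and combining a net with small-ball bounds is standard in random matrix theory [17].

## 2 Preliminaries

### 2.1 Partially Observable RL with Labels

**Model.** A POMDP has horizon $H$, states $[S]$, $A$ actions and $O$ observations, with $S,A\ge2$. It starts at $s_1\sim\mu$. At step $h$ the agent takes action $a_h$ and earns $r_h(s_h,a_h)\in[0,1]$, and then $(o_h,s_{h+1})\sim P_h(\cdot\mid s_h,a_h)$. The model of [6] has this form after one dummy first step.

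A policy chooses $a_h$ from the history $(a_1,o_1,\dots,a_{h-1},o_{h-1})$. It is *$\epsilon$-optimal* if its expected total reward is within $\epsilon$ of the best such policy. We write $\beta$ for the failure probability and $N=SAOH/(\epsilon\beta)$. Logarithms are base 2, and $\odot$ is the coordinatewise product.

**Definition 2.1 (Deterministic filter condition [6]).** The initial state is fixed, and there are unknown maps $\psi_h$ with $s_{h+1}=\psi_h(s_h,a_h,o_h)$ almost surely under every policy.

**Learning with labels.** A *$b$-bit labeling* is a sequence of maps $\lambda_h:[S]\to\{\pm1\}^b$, $h\in[H]$. It is *random* if all its bits are independent and uniform. The POMDP is fixed first. Then $\lambda$ is drawn once and used in every episode.

During training, the learner sees the observations, the rewards and the labels $y_h=\lambda_h(s_h)$. The policy it returns sees neither rewards nor labels. Our algorithms do not know $\lambda$ and use the labels only after each episode ends.

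### 2.2 Technical Tools

**Fact 2.2 (Barycentric spanners [2]).** Every compact $U\subset\mathbb R^S$ contains at most $S$ vectors such that each element of $U$ is a linear combination of them with coefficients in $[-1,1]$.

**Fact 2.3 (Minimum distance estimation [8, Chapter 6]).** Given a finite class $\mathcal C$ of distributions and $n$ samples from $P$, one can find $\hat P\in\mathcal C$ such that, with probability at least $1-\beta$,
$$\|\hat P-P\|_1\le 3\min_{Q\in\mathcal C}\|Q-P\|_1+O\Big(\sqrt{\log(2|\mathcal C|/\beta)/n}\Big).$$

**Fact 2.4 (Tabular MDPs [4, 12]).** In an episodic tabular MDP with observed states and rewards, an $\epsilon$-optimal policy can be learned with probability $1-\beta$ using polynomially many episodes and polynomial time.

## 3 Revisiting Privileged Information: A Lower Bound for Short Labels

With full states, deterministic transitions are the simplest case of Definition 2.1. They already rule out polynomial guarantees for short labels, however the labels are designed. We defer the proof to Appendix A.

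**Theorem 3.1 (Lower bound).** *Let $S\ge2^{b+1}$ and $\ell=\lfloor \log H/(2b+2)\rfloor\ge1$. Draw $\lambda$ from any distribution over $b$-bit labelings. Suppose that a learner uses at most $n$ episodes and, on every POMDP with deterministic transitions, returns a $\frac12$-optimal policy with probability at least $\frac23$. Then*
$$n\ge \tfrac12A^{\ell}-2 .$$
*This holds even if the learner knows $\lambda$ and sees each label before acting.*

For $S=A=H$ and constant $O,\epsilon,\beta$, the bound is $N^{\Omega(\log N/b)}$ whenever $\ell\ge1$.

The instance is a combination lock [13] whose two tracks pass through random states. Somewhere along the horizon, the tracks share their labels for $\ell$ consecutive steps. If the POMDP could be chosen after $\lambda$, they could share labels at every step, and the same proof would give $\ell=H-1$. Independence between the sensor and the environment is therefore necessary for the upper bounds below.

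## 4 A Matching Algorithm under the Deterministic Filter Condition

The decoder of [6] is read off from pairs of consecutive states, which we no longer observe. We replace it by a decoder that works in blocks of $m$ steps. With high probability, any two states with similar laws for the next $m$ observations and labels *merge* along every likely continuation. Confusing them therefore does no harm one block later. The proof is in Appendix B.

**Theorem 4.1.** *Let $\lambda$ be a random $b$-bit labeling and $m=\lceil\log(2HS^2/\beta)/b\rceil$. For every POMDP satisfying Definition 2.1, an $\epsilon$-optimal policy can be learned with probability at least $1-\beta$, using $\mathrm{poly}(N,b,(AO)^m)$ episodes and time.*

For any fixed $\alpha>0$, labels of $\alpha\log N$ bits thus retain the polynomial guarantee of [6]. By Theorem 3.1, labels of $o(\log N)$ bits do not.

## 5 Provable Learning of Every POMDP with One Bit

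In a general POMDP, a history leads to a distribution over states, and comparing states in pairs no longer suffices. Nevertheless, the cost remains quasi-polynomial. The proofs for this section are in Appendix C.

**Theorem 5.1 (Main result).** *Let $\lambda$ be a random $b$-bit labeling and $\epsilon,\beta\in(0,1)$. There is an algorithm such that, for every POMDP, with probability at least $1-\beta$ over $\lambda$ and the episodes, it returns:*

1. *a model whose law of $(a_h,o_h)_{h\le H}$ is within $\epsilon$ of the true law in $\ell_1$ under every policy, and*
2. *an $\epsilon$-optimal policy.*

*It uses $\mathrm{poly}(N,b)\cdot S^{O(\log S)}A^{2L}$ episodes, where*
$$L=O\left(\log S\cdot\Big\lceil\frac{\log^2S+\log(2H/\epsilon\beta)}{b}\Big\rceil\right).$$

For $b=1$ the bound is $N^{O(\log^3N)}$. If in addition $S,\epsilon,\beta$ are constant, it is $\mathrm{poly}(N)A^{O(\log H)}$, which matches Theorem 3.1.

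We claim no bound on running time. Labels can be simulated from a known model, so the problem is computationally at least as hard as planning in general POMDPs.

### 5.1 Random Labels Determine the Future

Let $s_0,\dots,s_L$ be a Markov chain on $[S]$ with column-stochastic transition matrices $Q_1,\dots,Q_L$. Let $y_j=\lambda_j(s_j)$ for $1\le j\le L$. For $x\in\mathbb R^S$, define the seminorms
$$V_j(x)=\Big\|\sum_s x(s)\,\mathrm{Law}(y_{j+1},\dots,y_L\mid s_j=s)\Big\|_1,\qquad F_j(x)=\|Q_L\cdots Q_{j+1}x\|_1 .$$
In particular, $V_L(x)=|\sum_sx(s)|$. If $x$ is a difference of two beliefs, $V_j$ measures how visible it is in the labels, and $F_j$ measures how much of it survives to the end.

**Theorem 5.2.** *Let $\delta,\beta\in(0,1)$, and set*
$$k=\lceil\log S\rceil,\qquad \Gamma=2(4S^2)^k,\qquad m=\Big\lceil\frac2b\log\frac{36kS^4\Gamma^2}{\delta^2\beta}\Big\rceil,\qquad L=km .$$
*For every chain, with probability at least $1-\beta$ over a random $b$-bit labeling,*
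$$F_0(x)\le\Gamma\,V_0(x)+\delta\|x\|_1\qquad\text{for all }x\in\mathbb R^S. \tag{1}$$

The difficulty is that $x$ may depend on the labeling. A direct union bound over $\mathbb R^S$ would need a window of length at least linear in $S$.

We instead show that counterexamples can be made sparser. There are few $d$-sparse vectors up to rounding, so none of them can stay invisible for $m$ steps by luck. At some step, invisibility must come from short linear relations among the coordinates. These relations split the vector into invisible $d/2$-sparse pieces, and one piece still survives. After $\log S$ rounds we reach a single state, which is always visible.

For polylogarithmic windows, the factor $\Gamma=S^{O(\log S)}$ is nearly optimal.

**Proposition 5.3.** *Let $b=1$, $S=n^2$, $n\ge32$ and $1\le L\le n^{1/5}$. There is a chain for which, with probability at least $1-2nL\,e^{-n^{1/5}/2}$, some $x\ne0$ satisfies*
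$$F_0(x)=\|x\|_1\qquad\text{and}\qquad V_0(x)\le2n^{-\log n/(5\log(L+1))}\|x\|_1 .$$

### 5.2 Learning from Predictable Windows

A *labeled model* is a POMDP together with a labeling. Its *window* at step $h$ is
$$w_h=(a_t,o_t,y_{t+1})_{t=h}^{\min(h+L-1,H)},$$
where $y_{H+1}$ is a constant and $w_{H+1}$ is empty. Let $K_h$ be the matrix whose column $s$ is the law of $w_h$ given $s_h=s$, under uniform actions.

Let $\mathcal U_h$ be the set of vectors
$$\alpha(s)=\mathbb E^\pi[f(a_h,o_h,\dots,a_H,o_H)\mid s_h=s],$$
where $\pi$ is a policy started at step $h$ and $|f|\le1$. This set is compact and does not depend on the labeling.

**Definition 5.4.** A labeled model is *$(\Lambda,\delta)$-predictable* if, for each $h\le H+1$ and $\alpha\in\mathcal U_h$, some $g$ satisfies $\|g\|_\infty\le\Lambda$ and $\|\alpha-K_h^\top g\|_\infty\le\delta$.

**Proposition 5.5.** *Take $\Gamma$ and $L$ from Theorem 5.2 with parameters $\delta'=\delta/(2S)$ and $\beta'=\delta\beta/(2HS^2)$. Every POMDP with a random labeling is $(S\Gamma A^L,\delta)$-predictable with probability at least $1-\beta$.*

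To exploit this property, set $\delta=\epsilon/(32HS^2)$ and $\xi=\delta/(A\Lambda)$. Write $\pi^{(h)}$ for the policy that follows $\pi$ before step $h$ and acts uniformly from step $h$ on.

**Algorithm 1.** Let $\pi_0$ be the uniform policy. For $n=0,1,\dots$:

1. For each $h\in[H]$, estimate the law of the labeled trajectory under $\pi_n^{(h)}$ to $\ell_1$ error $\xi/2$.
2. Let $\Theta_n$ be the set of $(\Lambda,\delta)$-predictable labeled models within $\xi/2$ of all estimates so far.
3. If two members of $\Theta_n$ have unlabeled laws more than $\epsilon$ apart in $\ell_1$ under some policy, let $\pi_{n+1}$ be that policy. Otherwise return any member of $\Theta_n$.

**Theorem 5.6.** *Suppose the true labeled model is $(\Lambda,\delta)$-predictable with $\Lambda\ge1$. With probability at least $1-\beta$, Algorithm 1 returns a model as in item 1 of Theorem 5.1, using $\Lambda^2\,\mathrm{poly}(N,b,\log(2\Lambda))$ episodes.*

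## 6 Extension to Partially Observable Multi-Agent RL

The model returned by Theorem 5.1 is accurate under all policies, so it also evaluates deviations from an equilibrium. Consider a partially observable stochastic game with $n$ agents, $A$ joint actions, $O$ joint observations and any pattern of information sharing.

**Corollary 6.1.** *With centralized training and one random bit per step, an $\epsilon$-approximate Nash, correlated or coarse correlated equilibrium can be learned with probability at least $1-\beta$ from $(2^nN)^{O(\log^3N)}$ episodes.*

*Proof.* Append to the joint observation one bit per agent, drawn with mean equal to that agent's reward. Apply Theorem 5.1 with accuracy $\epsilon/H$. Every joint policy, including one altered by a deviation or strategy modification, is a mixture of policies of the centralized POMDP. Each agent's value under it is therefore estimated within $\epsilon/2$. An exact equilibrium of the learned game is then an $\epsilon$-equilibrium of the true game. ∎

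## 7 Concluding Remarks

We have determined how far the privileged state can be compressed under the deterministic filter condition. We have also shown that one fixed random bit takes every POMDP from exponential to quasi-polynomial sample complexity.

For general POMDPs with one bit, the best exponent lies between $\log N$ and $\log^3N$, and we have not closed this gap. Our lower bound is superpolynomial only when $A$ grows, so a polynomial bound for a constant number of actions remains possible. Proposition 5.3 indicates that it would require a different argument.

## References

[1] D. Angluin, L. Becerra-Bonache, A. H. Dediu, L. Reyzin. Learning finite automata using label queries. ALT, 2009.

[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[3] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019.

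[4] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[5] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. NeurIPS, 2024. arXiv:2412.00985.

[7] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. ICLR, 2023.

[8] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] D. Ebi, D. Ernst, K. Böhm, G. Lambrechts. Informed asymmetric actor-critic: leveraging privileged signals beyond full-state access. arXiv:2509.26000.

[10] Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. IEEE Trans. Signal Processing, 2016.

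[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[12] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.

[13] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

[14] J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.

[15] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[16] D. Ron, Y. Singer, N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. JCSS, 1998.

[17] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Advances in Mathematics, 2008.

[18] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. NeurIPS, 2017.

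[19] M. Shi, Y. Liang, N. Shroff. Near-optimal partially observable reinforcement learning with partial online state information. arXiv:2306.08762.

[20] Y. Song, D. Rohatgi, A. Singh, J. A. Bagnell. To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207.

[21] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[22] M. Uehara, A. Sekhari, J. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. NeurIPS, 2022.

# Supplementary Materials

## A Missing Details in Section 3

**Proof of Theorem 3.1.** Independently for each $h$, draw a uniform ordered pair $(g_h,d_h)$ of distinct states and a uniform action $a_h^\star$. The episode starts at $g_1$. Action $a_h^\star$ takes $g_h$ to $g_{h+1}$, and every other state-action pair leads to $d_{h+1}$. Observations are constant. The only reward is $r_H(s,a)=\mathbf 1\{s=g_H\}$, so the optimal value is 1. We give the learner $\lambda$ and all the pairs.

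*Some block collides.* Say that step $h$ *collides* if $\lambda_h(g_h)=\lambda_h(d_h)$. Given $\lambda$, these events are independent. By convexity, each has probability at least
$$\frac{S2^{-b}-1}{S-1}\ge2^{-b-1}.$$
Divide steps $2,\dots,H$ into $\lfloor(H-1)/\ell\rfloor$ disjoint blocks of $\ell$ consecutive steps. Since $H\ge16^\ell$, there are at least $H/\ell-1\ge3\sqrt H$ blocks. Each block collides at all its steps with probability at least $2^{-(b+1)\ell}\ge H^{-1/2}$. Some block therefore does so, except with probability $e^{-3}$.

*The block hides its actions.* Condition on $\lambda$ and the pairs, with such a block at steps $h+1,\dots,h+\ell$. Condition also on all the correct actions except the uniform string $\sigma=(a_h^\star,\dots,a_{h+\ell-1}^\star)$.

The labels up to step $h+\ell$ never depend on $\sigma$. If an episode does not play $\sigma$, it occupies $d_t$ for all $t\ge h+\ell$ and earns zero. Until it first plays $\sigma$, the learner thus behaves as it would in a null environment that does not depend on $\sigma$.

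In the null environment it tries at most $n$ strings, and its output policy plays at most two strings with probability at least $\frac12$. Success requires $\sigma$ to be one of these $n+2$ strings. Hence $\frac23\le e^{-3}+(n+2)/A^\ell$, which gives the claim. ∎

## B Missing Details in Section 4

**Proof of Theorem 4.1.** Set
$$M=(AO)^m,\qquad \rho=\frac{\epsilon}{4H^2SM},\qquad\kappa=\frac{\epsilon}{12H^2M}.$$
Call steps $1,m+1,2m+1,\dots$ *boundaries*. Consider a reachable state $s$ at a boundary $h$ with $h+m\le H$. For a string $z$ of $m$ actions and observations, let $p_s(z)$ be its probability from $s$ under uniform actions, and let $\psi(s,z)$ be the resulting state. Let $K_s$ be the joint law of $z$ and the next $m$ labels. The labels are determined by $(s,z)$, so $p_s(z)=\max_yK_s(z,y)$.

*Similar states merge.* With probability at least $1-\beta/2$, the following holds for all such pairs $s,s'$ at a common boundary:
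$$\|K_s-K_{s'}\|_\infty<\kappa\ \text{ and }\ p_s(z),p_{s'}(z)\ge\kappa\quad\Longrightarrow\quad\psi(s,z)=\psi(s',z). \tag{2}$$
To see this, suppose some $z$ has probability at least $\kappa$ from both states and leads to different states. Fix one such $z$ without reference to $\lambda$. The two paths differ at all $m$ steps, since paths that meet stay together. Their labels agree with probability $2^{-bm}$. If the labels disagree, then $\|K_s-K_{s'}\|_\infty\ge\kappa$. A union bound gives failure probability at most $HS^2 2^{-bm}\le\beta/2$.

*Building an MDP.* At each boundary we maintain at most $SM$ *cells*. A cell is a set of histories, recognizable by the learner, that all end in the same true state. Initially there is one cell.

The current cell and the string since the last boundary determine the true state. Together with an absorbing failure state of reward zero, these pairs form a tabular MDP whose state the learner observes. We extend this MDP at each boundary $h$ with $h+m\le H$, in three steps.

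1. **Estimate.** For each cell $c$, use Fact 2.4 to find a policy that reaches $c$ with probability within $\rho/2$ of the maximum. Run it $n$ times, followed by uniform actions. If $c$ is reached fewer than $\rho n/4$ times, redirect $c$ to failure. Otherwise form the empirical law $\hat K_c$. For polynomial $n$, Hoeffding's inequality [11] shows that, with high probability, every redirected cell has maximum reaching probability below $\rho$, and every remaining cell has $\|\hat K_c-K_c\|_\infty\le\kappa/8$.

2. **Cluster.** Choose a maximal set of remaining cells, called *centers*, whose estimates are pairwise more than $\kappa/4$ apart in $\ell_\infty$. Assign each remaining cell to a center within $\kappa/4$. Distinct centers have distinct true states, so there are at most $S$ centers.

3. **Extend.** Suppose $c$ has center $c'$. If $\max_y\hat K_{c'}(z,y)\ge2\kappa$, send $(c,z)$ to a new cell named $(c',z)$. Otherwise send it to failure.

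In the first case of step 3, we have $\|K_c-K_{c'}\|_\infty\le\kappa/2$ and $p_c(z),p_{c'}(z)\ge\kappa$. By (2), all histories in the new cell end in the same true state, as required.

In the second case, $p_c(z)\le3\kappa$. Under any policy, the probability of $z$ is $\pi(z)A^mp_c(z)$, where $\pi(z)$ is the product of the action probabilities and $\sum_z\pi(z)=O^m$. Such strings therefore have total probability at most $3M\kappa$ per block.

*Conclusion.* Every policy reaches failure with probability at most $H(SM\rho+3M\kappa)=\epsilon/(2H)$. The optimal value of the final MDP is thus within $\epsilon/2$ of the optimal POMDP value. Learn an $\epsilon/2$-optimal policy of this MDP by Fact 2.4, and act arbitrarily after failure.

The MDP has $\mathrm{poly}(S,H,M)$ states, and we make polynomially many calls and estimates. Dividing the remaining failure probability $\beta/2$ among them completes the proof. ∎

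## C Missing Details in Section 5

### C.1 Proof of Theorem 5.2

A vector is *$d$-sparse* if it has at most $d$ nonzero entries. Given a seminorm $V$, a vector $x$ and $\eta>0$, call $J\subseteq[S]$ *dissociated* if $V(c\odot x)>\eta$ for every nonzero $c\in\{-1,0,1\}^S$ supported on $J$. Subsets of dissociated sets are dissociated.

**Lemma C.1.** *Let $r\ge1$ be an integer.*

*(a) If some dissociated set has size $r$, then a uniform $\sigma\in\{\pm1\}^S$ satisfies $\Pr[V(\sigma\odot x)\le\eta]\le2^{-r}$.*

*(b) If no dissociated set has size $r$, and $V(x)\le\eta$, then $x$ is a sum of at most $S$ vectors $u$, each $r$-sparse with $V(u)\le S\eta$ and $\|u\|_1\le S\|x\|_1$.*

*Proof.* (a) Fix the signs outside the dissociated set. If two distinct completions $\sigma,\sigma'$ both satisfied the inequality, then $c=(\sigma-\sigma')/2$ would have $V(c\odot x)\le\eta$, a contradiction. So at most one of the $2^r$ completions does.

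(b) Let $J$ be a maximal dissociated set, so $|J|\le r-1$. For each $s\notin J$, maximality gives $c\in\{-1,0,1\}^S$ supported on $J\cup\{s\}$ with $c(s)=1$ and $V(c\odot x)\le\eta$. Put $u_s=c\odot x$. This vector is $r$-sparse, agrees with $x$ at $s$, and has $\|u_s\|_1\le\|x\|_1$.

The remainder $u_0=x-\sum_{s\notin J}u_s$ is supported on $J$, and it vanishes if $J$ is empty. Otherwise there are at most $S-1$ vectors $u_s$, so $V(u_0)\le S\eta$ and $\|u_0\|_1\le S\|x\|_1$. ∎

**Basic properties.** Both $V_t$ and $F_t$ are at most $\|\cdot\|_1$, and $F_t(Q_tx)=F_{t-1}(x)$. The seminorm $V_t$ depends only on $\lambda_{t+1},\dots,\lambda_L$. Splitting on the value of $y_t$ gives
$$V_{t-1}(x)=\sum_yV_t\big(\mathbf 1\{\lambda_t=y\}\odot Q_tx\big).$$
Let $\lambda_t^\nu\in\{\pm1\}^S$ be the $\nu$-th bit of $\lambda_t$. By the triangle inequality,
$$V_t(Q_tx)\le V_{t-1}(x),\qquad V_t(\lambda_t^\nu\odot Q_tx)\le V_{t-1}(x). \tag{3}$$

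**Witnesses.** Put $\rho=\Gamma/\delta$ and $\eta_i=\frac12(4S^2)^{-i}$, so that $\eta_k=1/\Gamma$. A *level-$i$ witness at time $j$* is a $2^i$-sparse vector $x$ with
$$F_j(x)\ge1,\qquad V_j(x)\le\eta_i,\qquad\|x\|_1\le\rho\eta_i .$$
A counterexample to (1), scaled so that $F_0(x)=1$, is a level-$k$ witness at time 0. There is no level-0 witness at any time, because a 1-sparse $x$ has $V_j(x)=\|x\|_1\ge F_j(x)$, whereas $\eta_0=\frac12$.

It therefore suffices to prove that, with probability at least $1-\beta$, the following holds for all $1\le i\le k$ and $0\le j\le L-m$:

> (∗) If there is a level-$i$ witness at time $j$, then there is a level-$(i-1)$ witness at some time in $\{j+1,\dots,j+m\}$.

Indeed, $k$ applications of (∗) starting at time 0 produce a level-0 witness by time $km=L$.

**A union bound over sparse vectors.** Let $G_i$ be the set of $2^i$-sparse vectors with $\ell_1$ norm at most $\rho\eta_i$ whose entries are integer multiples of $\eta_i/S$. Then $|G_i|\le(3\rho S^2)^{2^i}$.

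Fix $i$, $j$ and $\bar x\in G_i$. For $j<t\le j+m$, let $x_t=Q_t\cdots Q_{j+1}\bar x$. This vector does not depend on the labeling. Let $E_t$ be the event that both of the following hold:

- $(V_t,x_t,2\eta_i)$ has a dissociated set of size $2^{i-1}$.
- $V_t(\lambda_t^\nu\odot x_t)\le2\eta_i$ for every $\nu\in[b]$.

The first condition, the seminorm $V_t$, and all events $E_{t'}$ with $t'>t$ are determined by $\lambda_{t+1},\dots,\lambda_L$. The $b$ sign vectors of $\lambda_t$ are independent of these and of each other. By Lemma C.1(a),
$$\Pr[E_t\mid\lambda_{t+1},\dots,\lambda_L]\le2^{-b2^{i-1}}.$$
Revealing the labels backward in time gives $\Pr[\bigcap_tE_t]\le2^{-bm2^{i-1}}$.

Let $q=9\rho^2S^42^{-bm}$. Since $m\le2\cdot2^{bm/2}$, our choice of $m$ gives
$$2Lq\le36k\rho^2S^42^{-bm/2}\le\beta .$$
In particular $q\le\frac12$. The probability that $\bigcap_tE_t$ occurs for some $(i,j,\bar x)$ is therefore at most
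$$L\sum_{i\ge1}q^{2^{i-1}}\le2Lq\le\beta .$$
Assume from now on that it occurs for none.

**Halving the sparsity.** Let $x$ be a level-$i$ witness at time $j$. Round its entries toward zero to obtain $\bar x\in G_i$ with $\|x-\bar x\|_1\le\eta_i$. Then $F_j(\bar x)\ge\frac12$ and $V_j(\bar x)\le2\eta_i$.

By (3), the second condition of $E_t$ holds for every $t$, and also $V_t(x_t)\le2\eta_i$. Hence the first condition fails at some $t$. Lemma C.1(b) splits $x_t$ into at most $S$ vectors that are $2^{i-1}$-sparse. Since $F_t(x_t)\ge\frac12$, one of them, $u$, satisfies
$$F_t(u)\ge\frac1{2S},\qquad V_t(u)\le2S\eta_i,\qquad\|u\|_1\le S\rho\eta_i .$$
As $\eta_{i-1}=4S^2\eta_i$, the vector $2Su$ is a level-$(i-1)$ witness at time $t$. This proves (∗). ∎

### C.2 Proof of Proposition 5.3

Divide the states into $n$ groups of size $n$. At each step, the chain moves to a uniform state of its current group. Let $\mu_j(c)$ be the mean label of group $c$ at time $j$. By Hoeffding's inequality, $|\mu_j(c)|\le n^{-2/5}$ for all $j,c$ with the stated probability.

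From group $c$, the labels have law
$$2^{-L}\sum_{I\subseteq[L]}\mu_I(c)\prod_{j\in I}y_j,\qquad\text{where }\mu_I(c)=\prod_{j\in I}\mu_j(c).$$
Let $q$ be the largest integer with $(L+1)^q<n$. Fewer than $n$ sets $I$ have size at most $q$, so some nonzero $w\in\mathbb R^n$ is orthogonal to $\mu_I$ for all of them. Let $x$ spread the mass $w(c)$ uniformly over each group $c$. Then $F_0(x)=\|x\|_1=\|w\|_1$, and
$$V_0(x)\le\sum_{|I|>q}|\langle w,\mu_I\rangle|\le\|w\|_1\sum_{i>q}(Ln^{-2/5})^i\le2n^{-(q+1)/5}\|x\|_1 .$$
Finally, $q+1\ge\log n/\log(L+1)$. ∎

### C.3 Proof of Proposition 5.5

The compact convex set $\{K_h^\top g+e:\|g\|_\infty\le\Lambda,\ \|e\|_\infty\le\delta\}$ has support function $\Lambda\|K_hx\|_1+\delta\|x\|_1$. By the separating hyperplane theorem [5], it suffices to show
$$\langle\alpha,x\rangle\le S\Gamma A^L\|K_hx\|_1+\delta\|x\|_1\qquad\text{for all }\alpha\in\mathcal U_h,\ x\in\mathbb R^S. \tag{4}$$
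If $h+L>H$, the window contains the whole remaining trajectory. Importance weighting then gives $\langle\alpha,x\rangle\le A^L\|K_hx\|_1$.

Suppose $h+L\le H$. Fix a barycentric spanner of $\mathcal U_h$, which does not depend on $\lambda$. Consider one of its members $\alpha$, defined by $(\pi,f)$. Let $z$ range over the strings of $L$ actions and observations starting at step $h$, and put $p_z(s)=\Pr^\pi(z\mid s_h=s)$.

Conditioned on $z$, the states $s_h,\dots,s_{h+L}$ form a Markov chain. Its transition probabilities are
$$P_t(o_t,s'\mid s,a_t)\,\frac{\gamma_{t+1}(s')}{\gamma_t(s)},$$
where $\gamma_t(s)$ is the probability of the observations of $z$ from step $t$ on, given its actions and $s_t=s$. The transitions are arbitrary when $\gamma_t(s)=0$. This chain depends on neither $s_h$ nor $\lambda$. Let $F_0^z,V_0^z$ be its seminorms.

Given $z$ and $s_{h+L}$, the conditional mean of $f$ lies in $[-1,1]$. Hence
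$$|\langle\alpha,x\rangle|\le\sum_zF_0^z(p_z\odot x).$$
Moreover, $\sum_zV_0^z(p_z\odot x)$ is the $\ell_1$ norm of the signed law of the window under $\pi$, started from $x$. It is therefore at most $A^L\|K_hx\|_1$.

Call $z$ *bad* if (1), with $\delta'$ in place of $\delta$, fails for its chain. Each $z$ is bad with probability at most $\beta'$. Put $Z_\alpha=\sum_s\sum_{z\text{ bad}}p_z(s)$, so that $\mathbb E Z_\alpha\le S\beta'$. Using (1) for good strings and $F_0^z\le\|\cdot\|_1$ for bad strings, we get
$$|\langle\alpha,x\rangle|\le\Gamma A^L\|K_hx\|_1+(\delta'+Z_\alpha)\|x\|_1 .$$

The sum of $Z_\alpha$ over all steps and spanner members has mean at most $HS^2\beta'=\delta\beta/2$. By Markov's inequality, it is at most $\delta/2$ with probability at least $1-\beta$. On this event, summing the last display over the at most $S$ spanner members gives (4). ∎

### C.4 Proof of Theorem 5.6

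Assume for now that all estimates have the stated accuracy. The true model then belongs to every $\Theta_n$, so any output is correct. Also, each member of $\Theta_n$ is within $\xi$ of the truth under $\pi_i^{(h)}$ for all $i\le n$ and all $h$. We bound the number of rounds.

Suppose round $n$ selects $\pi=\pi_{n+1}$. Then some $\theta\in\Theta_n$ and some $f$ with $|f|\le1$ satisfy
$$\mathbb E_\theta^\pi f-\mathbb E^\pi f>\epsilon/2 .$$
Quantities without the index $\theta$ refer to the true model.

**Residuals.** For a history $\tau$ preceding step $h$, let $\alpha_\tau(s)$ be the mean of $f$ in $\theta$ when $\pi$ continues from $\tau$ and $s_h=s$. Since $\theta$ is predictable, there is $g_\tau$ with
$$\|g_\tau\|_\infty\le\Lambda,\qquad\|\alpha_\tau-(K_h^\theta)^\top g_\tau\|_\infty\le\delta .$$
For $h=H+1$, take $g_\tau=f(\tau)$. For $h\le H$, define a function of the labeled trajectory from step $h$ on:
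$$e_\tau=g_\tau(w_h)-A\,\pi(a_h\mid\tau)\,g_{\tau a_ho_h}(w_{h+1}),\qquad\text{so that }|e_\tau|\le2A\Lambda .$$
Let $c_\tau(s)$ and $c^\theta_\tau(s)$ be its means from $s_h=s$ under uniform actions, in the true model and in $\theta$ respectively. The Bellman equation
$$\alpha_\tau(s)=\sum_{a,o,s'}\pi(a\mid\tau)P_h^\theta(o,s'\mid s,a)\,\alpha_{\tau ao}(s')$$
gives $\|c_\tau^\theta\|_\infty\le2\delta$.

**Some residual is large under the new policy.** Write $u_\tau^\pi(s)=\Pr^\pi(\tau,s_h=s)$ and $G_h=\sum_\tau\langle u_\tau^\pi,K_h^\top g_\tau\rangle$, where $\tau$ ranges over the histories preceding step $h$. Then
$$G_h-G_{h+1}=\sum_\tau\langle u_\tau^\pi,c_\tau\rangle,\qquad G_{H+1}=\mathbb E^\pi f .$$
Since $\theta$ is within $\xi$ of the truth under the uniform policy, $G_1\ge\mathbb E_\theta^\pi f-\delta-\Lambda\xi$. Thus $G_1-G_{H+1}>\epsilon/2-2\delta\ge\epsilon/4$, and some step $h$ has
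$$\sum_\tau|\langle u_\tau^\pi,c_\tau\rangle|>\frac{\epsilon}{4H}.$$
Apply Fact 2.2 to the vectors $c_\tau$ at this step. One spanner member $c=c_{\tau^\star}$ satisfies
$$\sum_\tau|\langle u_\tau^{\pi_{n+1}},c\rangle|>\frac{\epsilon}{4HS}=8S\delta . \tag{5}$$

**The same residual is small under the old policies.** Fix $i\le n$, and let $\sigma(\tau)$ be the sign of $\langle u_\tau^{\pi_i},c\rangle$. Under $\pi_i^{(h)}$, the variable $\sigma(\tau)e_{\tau^\star}$ has true mean $\sum_\tau|\langle u_\tau^{\pi_i},c\rangle|$. Its mean in $\theta$ is at most $2\delta$. Hence
$$\sum_\tau|\langle u_\tau^{\pi_i},c\rangle|\le2\delta+2A\Lambda\xi=4\delta . \tag{6}$$

**Counting rounds.** Let $C_{n,h}$ be the union of the $\ell_1$ ball of radius $2\xi$ and the sets
$$\Big\{\sum_\tau t_\tau u_\tau^{\pi_i}:|t_\tau|\le1\Big\},\qquad i\le n .$$
It is a compact subset of the unit $\ell_1$ ball. Let $D_{n,h}$ be the maximum of $|\det(x_1,\dots,x_S)|$ over $x_1,\dots,x_S\in C_{n,h}$. This quantity is nondecreasing in $n$ and lies in $[(2\xi)^S,1]$.

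By (6) and $\|c\|_\infty\le2A\Lambda$, we have $|\langle c,x\rangle|\le4\delta$ on $C_{n,h}$. By (5), some $x\in C_{n+1,h}$ has $\langle c,x\rangle>8S\delta$. Expand $x=\sum_jt_jx_j$ in a tuple attaining $D_{n,h}$. Then $\sum_j|t_j|>2S$, so some $|t_j|>2$. Replacing $x_j$ by $x$ shows that $D_{n+1,h}>2D_{n,h}$.

Every round but the last therefore doubles one of $H$ determinants. There are at most $1+HS\log(1/2\xi)$ rounds, and we stop the algorithm if it exceeds this number.

**Episodes.** Round $\mu$ and each row of each $P_h$ to $\ell_1$ accuracy $\xi/(12(H+1))$, and enumerate all labelings. This gives a finite class that approximates every labeled model within $\xi/12$ under every policy. Its log-cardinality is
$$O\big(HS^2AO\log(HSO/\xi)+bSH\big).$$
By Fact 2.3 and a union bound, all estimates have the required accuracy with probability at least $1-\beta$, using $\xi^{-2}\,\mathrm{poly}(N,b,\log(1/\xi))$ fresh episodes each. Substituting $\xi=\delta/(A\Lambda)$ completes the proof. ∎

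### C.5 Proof of Theorem 5.1

Append to each observation $o_h$ a Bernoulli bit of mean $r_h(s_h,a_h)$, which the learner generates from the observed reward. This gives a POMDP with the same states and $2O$ observations.

Apply Proposition 5.5 and Theorem 5.6 to it, with accuracy $\epsilon/H$ and failure probability $\beta/2$ each. We have $\Lambda=S\Gamma A^L$ and $\log\Gamma=O(\log^2S)$. This gives the stated window length, the episode bound and item 1.

The sum of the reward bits lies in $[0,H]$, so the returned model estimates the value of every policy within $\epsilon/2$. Among the policies that ignore these bits, choose one that is optimal in the returned model. It is $\epsilon$-optimal in the true POMDP. ∎
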